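# On false roots of local estimating equations in additive multiparameter models

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the limit, backfitting requires only that an estimating function has mean zero given each covariate separately. We ask when this determines the true additive curves for every design. Consider an unbiased estimating function with unrestricted parameters, whose expectation is smooth and has a nonsingular Jacobian at the true value. With two parameters, the curves are always determined if and only if the equation without covariates has a unique root and the expected estimating function is monotone in stages, after constant linear changes of coordinates. With more parameters this monotonicity remains necessary, and its strict version is sufficient. For the beta-binomial model with logit links, we construct smooth bivariate designs in which the expected log likelihood has arbitrarily many false local maxima. Local polynomial backfitting with a common bandwidth has solutions near each of them.

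*Keywords:* Additive models, Backfitting, Estimating equations, Multiparameter models, Multiple roots.

## 1 Introduction

Many response distributions have several parameters, such as a success probability and an intra-cluster correlation, and each may vary with the covariates. Suppose that the distribution of $Y$ given $X=x$ has parameter
$$\theta(x)=\theta_1(x_1)+\dots+\theta_D(x_D)\in\mathbb R^\kappa,$$
and let $\psi(y;t)$ be an unbiased estimating function with $\kappa$ components. Claeskens and Aerts (2000) define local polynomial backfitting estimators for three situations: one parameter (case I), one covariate (case II), and several of both (case III). As the bandwidths tend to zero, the expected backfitting equations for an additive candidate $t$ become
$$E[\psi\{Y;t(X)\}\mid X_d]=0,\qquad d=1,\dots,D.\tag{1}$$
The true function solves (1). We call any other continuous additive solution a *false root*. Which estimating functions never have one?

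In cases I and II it is enough that the equation without covariates has a unique root. We show that case III is different.

Existence and uniqueness for least squares backfitting were studied by Buja, Hastie and Tibshirani (1989) and Opsomer and Ruppert (1997). For likelihoods, uniqueness is usually obtained from concavity, as in Stone (1986) and Yu, Park and Mammen (2008). Many of the multiparameter models of Yee and Wild (1996) and Rigby and Stasinopoulos (2005) are not concave. In parametric problems, multiple roots are reviewed by Small, Wang and Yang (2000), and Domínguez and Lobato (2004) show by example that finitely many instruments can lose the identification provided by a conditional moment restriction. We know of no earlier characterization for (1), where every function of a single covariate is an instrument.

Section 2 gives the assumptions and some examples. In Section 3 we show that an estimating function without false roots must be monotone in stages, and that two covariates expose any violation. For $\kappa=2$ this yields a necessary and sufficient condition. Section 4 gives a condition under which a likelihood has arbitrarily many false local maxima in suitable designs, verifies it for the beta-binomial model, and passes to the sample equations when the response takes finitely many values.

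## 2 Examples

The parameter ranges over all of $\mathbb R^\kappa$, as it does after the usual link functions are applied. Superscripts denote coordinates or blocks of coordinates. In terms of the error $e=\theta-t$, put
$$F(e,\theta)=E_\theta\,\psi(Y;\theta-e),\qquad H(e,\theta)=\partial F(e,\theta)/\partial e^T .$$
Throughout we assume:

**(A)** $F$ is $C^\infty$, $F(0,\theta)=0$, and $H(0,\theta)$ is nonsingular for every $\theta$.

Uniqueness of the root without covariates is the condition

**(I)** $F(e,\theta)\ne0$ whenever $e\neq0$.

**Definition.** $F$ is *multi-stage monotone* if there are constant nonsingular matrices $P,Q$, divided into matching blocks of rows $P_1,\dots,P_s$ and $Q_1,\dots,Q_s$, such that for every $j$ and $\theta$,
$$(P_je)^TQ_jF(e,\theta)\ge0\quad\text{whenever }P_1e=0,\dots,P_{j-1}e=0 .$$
It is *strictly* so if the inequality is strict when, in addition, $P_je\ne0$.

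The score of a strictly concave log likelihood qualifies with a single stage.

*Example 1: Location and scale.* Let $Y=\theta^{(1)}+\exp(\theta^{(2)})\varepsilon$, where $\varepsilon$ has known density $\exp(-\varrho)$ with $\varrho''>0$, and let $\psi$ be the score. Corollary 1 determines exactly which of these families have false roots.

*Example 2: Clustered binary data, moment equations.* Let $Y$ be beta-binomial with cluster size $m\ge2$, success probability $\pi$ and correlation $\rho$, and let $t=(\operatorname{logit}\pi,\operatorname{logit}\rho)$. Take
$$\psi^{(1)}=y-m\pi,\qquad \psi^{(2)}=(y-m\pi)^2-m\pi(1-\pi)\{1+(m-1)\rho\}.$$
These are two-stage equations in the sense of Remark 3 of Claeskens and Aerts (2000). Here $F^{(1)}$ has the sign of $e^{(1)}$, and $F^{(2)}$ has the sign of $e^{(2)}$ when $e^{(1)}=0$. So $F$ is strictly multi-stage monotone.

*Example 3: Clustered binary data, likelihood.* In the same model, let $\psi$ be the score. The first two moments have a nonsingular Jacobian in $t$, so (A) holds. For $m=2$ the model is an open part of the trinomial family, so (I) holds too. Nevertheless, Corollary 2 finds false maxima for every $m\ge2$.

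## 3 Additive models

An *additive model* consists of a continuous positive design density $f$ on $[0,1]^D$ and a continuous additive function $\theta$. It is *smooth* if both are $C^\infty$. Equation (1) reads
$$\int F\{e(x),\theta(x)\}f(x)\,dx_{-d}=0\quad\text{for all }x_d\text{ and }d,\tag{2}$$
where the integral is over all coordinates except $x_d$.

**Theorem 1** *Assume (A).*

*(a) If $F$ is not multi-stage monotone, there is a smooth additive model with $D=2$ that has a smooth false root.*

*(b) If $F$ is strictly multi-stage monotone, no additive model has a false root.*

*(c) For $\kappa=2$, no additive model has a false root if and only if $F$ is multi-stage monotone and satisfies (I).*

For $D=1$, condition (I) plainly excludes false roots. For $\kappa=1$, (A) and (I) give $eF(e,\theta)$ a constant sign on $\{e\ne0\}$, so (b) applies. This accounts for cases I and II.

It helps to think of $e$ as a voltage, $F$ as a current, and (2) as Kirchhoff's law. Part (b) is then the classical uniqueness argument for monotone networks (Duffin, 1947), applied stage by stage. The main work is the converse (a).

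### 3.1 Sufficiency

**Proof of (b).** By (2),
$$E[u(X)^TF\{e(X),\theta(X)\}]=0\quad\text{for every continuous additive }u.\tag{3}$$
Suppose $P_ie\equiv0$ for $i<j$, and take $u=Q_j^TP_je$. The integrand is continuous and nonnegative, so it vanishes. Hence $P_je\equiv0$, and induction gives $e\equiv0$. □

**Proof of (c).** If (I) fails, constant functions provide a false root. With (a), proved below, this gives necessity. For sufficiency, change coordinates so that $P=Q=I$, and let $e$ solve (2). A *slice* is a set $\{x:x_d=c\}$.

*Two stages.* Since $e^{(1)}F^{(1)}\ge0$ everywhere, $F^{(1)}=0$ whenever $e^{(1)}=0$. Together with (3), this shows that $F^{(1)}\{e(x),\theta(x)\}=0$ for all $x$. By (2), each slice contains a point at which $F^{(2)}=0$ as well, and there $e=0$ by (I).

The matrix $H(0,\theta)$ is triangular, so its first diagonal entry is nonzero. Near such a point, $F^{(1)}=0$ therefore forces $e^{(1)}=0$. As the slice was arbitrary, every additive component of $e^{(1)}$ is locally constant, and $e^{(1)}\equiv0$. Now $e^{(2)}F^{(2)}\ge0$, so (3) and (I) give $e^{(2)}\equiv0$.

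*One stage.* Suppose $e\not\equiv0$. By (3), $e^TF=0$ on the cube. Thus on $\{e\ne0\}$ we have $F=\gamma e^\perp$, where $\perp$ is rotation by a right angle and $\gamma$ is continuous and nonzero.

The function $\gamma$ extends continuously and without zeros to the closure $C$ of $\{e\neq0\}$. Indeed, let $x_n\to x$ with $e(x_n)\ne0$, $e(x)=0$ and $e(x_n)/|e(x_n)|\to u$. The matrix $H=H\{0,\theta(x)\}$ has a positive semidefinite symmetric part, and $u^THu=0$. The symmetric part therefore annihilates $u$. So $Hu=\sigma u^\perp$, where $\sigma$ is determined by the skew part of $H$ and is nonzero by (A). Hence $\gamma(x_n)\to\sigma$, whatever $u$ is.

If at most one additive component of $e$ is nonconstant, then $e$ is a nonzero constant on some slice. There $\gamma$ has one sign, contradicting (2).

Otherwise, say $e_1$ and $e_2$ are nonconstant. For $d=1,2$, the set $C$ contains every slice $\{x_d=c\}$ for which $e_d$ is not locally constant at $c$. The union of these slices is connected. Every point of $\{e\ne0\}$ is joined to one of them by a segment in the $x_1$ direction along which $e$ is constant. Thus $C$ is connected and $\gamma$ has one sign. But (3) with $u=e^\perp$ gives $\int_C\gamma|e|^2f=0$, a contradiction. □

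### 3.2 Necessity

For the sake of an induction, let $e$ and $F$ have any dimension $k\geq1$, while $\theta\in\mathbb R^\kappa$. For an open set $U$ of pairs $(e,\theta)$, consider the condition

**(N)** The only $k\times k$ matrix $M$ with $e^TMF(e,\theta)\ge0$ throughout $U$ is $M=0$.

We first turn (N) into a finite network and then turn the network into a design. The reduction to exponentials in the first step follows ideas of Krein and Rutman (1948) and Choquet and Deny (1960).

**Lemma 1** *Assume (N) and let $\delta>0$. There are a finite set $V\subset\mathbb R^k$ and finitely many edges $(v_j,v_j',\vartheta_j)$, with $v_j\neq v_j'$ in $V$ and $(v_j'-v_j,\vartheta_j)\in U$, with the following properties. The set $V$ properly contains $\{0\}$ and is connected by steps of length at most $\delta$. Every $g:V\to\mathbb R^k$ satisfying*
$$\{g(v_j')-g(v_j)\}^TF(v_j'-v_j,\vartheta_j)\ge0\quad\text{for all }j$$
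*is constant.*

**Proof.** *Step 1: a finite list.* By compactness of the unit sphere of matrices, there are $c>0$ and finitely many $(z_i,\vartheta_i)\in U$ such that, with $F_i=F(z_i,\vartheta_i)$ and the Frobenius norm,
$$\min_i z_i^TMF_i\le-c\|M\|\quad\text{for all }M.\tag{4}$$
We may take the $z_i$ nonzero and rational. Choose a lattice $\Lambda=N^{-1}\mathbb Z^k$ containing them, with $1/N\le\delta$.

Enlarge the list by adding to each $z_i$ each of the $k$ standard generators of $\Lambda$, keeping $\vartheta_i$. For large $N$ the new pairs lie in $U$ and have nonzero first entries. The original $F_i$ span $\mathbb R^k$, by (4). So for large $N$ and every complex unit vector $q$, the number $q^TF$ is nonzero at some original pair and at all $k$ of its neighbours. Consequently,
$$\text{for each }q\in\mathbb C^k\setminus\{0\},\text{ the }z_i\text{ with }q^TF_i\ne0\text{ generate }\Lambda.\tag{5}$$

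For $R\le\infty$, let $V_R=\{v\in\Lambda:|v|\le R\}$. This set is connected by steps of length $1/N$. Call $g:V_R\to\mathbb R^k$ *admissible* if $g(0)=0$ and
$$\{g(v+z_i)-g(v)\}^TF_i\ge0\quad\text{whenever }v,v+z_i\in V_R.\tag{6}$$
It suffices to find a finite $R\geq1$ for which only $g=0$ is admissible. Suppose there is none.

*Step 2: a growth bound.* Let $B$ bound all $|z_i|$ and $|F_i|$, and put $R_0=B^3/c$. Let $g$ be admissible, $|v|>R_0$ and $g(v)\ne0$. Apply (4) to $M=vg(v)^T$. This gives an index $i$ and a sign $\sigma$ with
$$\sigma z_i^Tv\ge c|v|/B,\qquad \sigma g(v)^TF_i\le-c|g(v)|/B .$$
The point $v^*=v-\sigma z_i$ has $|v^*|<|v|$. By (6), $\sigma g(v^*)^TF_i\le\sigma g(v)^TF_i$, so $|g(v)|\le B^2|g(v^*)|/c$. Iterating,
$$|g(v)|\le C_v\|g\|,\qquad\text{where }\|g\|=\max_{V_{R_0}}|g|,\tag{7}$$
with $C_v$ independent of $g$ and of $R\geq R_0$.

Normalize $\|g\|=1$ and let $R\to\infty$ along a diagonal subsequence. The cone $\mathcal C$ of admissible functions on $\Lambda$ is then seen to be nonzero. By (7), $\{g\in\mathcal C:\|g\|\le1\}$ is compact for pointwise convergence.

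*Step 3: translations.* The commuting invertible maps $\tau_yg=g(\cdot+y)-g(y)$, $y\in\Lambda$, preserve $\mathcal C$. Suppose that $g\ne0$, possibly complex valued, satisfies $\tau_yg=\zeta(y)g$ for all $y$. Then $\zeta$ is multiplicative and $g(v+y)=g(y)+\zeta(y)g(v)$. Interchanging $v$ and $y$ shows that
$$g(v)=M^Tv\ \text{ with }M\neq0,\qquad\text{or}\qquad g(v)=\{\zeta(v)-1\}q\ \text{ with }\zeta\not\equiv1,\ q\neq0.\tag{8}$$

The space $\mathcal C\cap(-\mathcal C)$, on which (6) always holds with equality, is finite dimensional by (7). If it were nonzero, its complexification would contain a common eigenvector. The first form in (8) is excluded by (4), applied to real and imaginary parts, and the second by (5). Hence this space is zero.

Every nonzero $g\in\mathcal C$ therefore makes some inequality (6) strict. By compactness, a finite sum $s(g)$ of the left sides of (6) satisfies $s(g)\ge c'\|g\|$ on $\mathcal C$, with $c'>0$. The set $\{g\in\mathcal C:s(g)=1\}$ is nonempty, compact and convex.

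For a generator $y$ of $\Lambda$, the Schauder–Tychonoff theorem gives a fixed point of $g\mapsto\tau_yg/s(\tau_yg)$. This is an eigenvector with positive eigenvalue. Restrict to its eigenspace, which the other translations preserve, and repeat for each remaining generator. We obtain $g\in\mathcal C$ of the form (8), with $\zeta(v)=\exp(\eta^Tv)$ and $\eta$ real.

The linear form contradicts (4). In the other form, $\{\exp(\eta^Tz_i)-1\}q^TF_i\ge0$ for all $i$. Then $z_i^T\eta q^TF_i\ge0$ for all $i$, again contradicting (4). □

**Lemma 2** *Assume (A) and (N). There are a smooth positive density $f$ on $[0,1]^2$ and smooth functions $\theta(x_1)$, $a(x_1)$, $b(x_2)$, with $b$ nonconstant, such that $e=a-b$ solves (2).*

**Proof.** *Step 1: nearby vertices.* Put $H_0=H(0,0)$ and choose $\delta$ with $\|H_0^{-1}H(e,0)-I\|\le1/8$ for $|e|\le4\delta$. For $|v-v'|\le\delta$ and $0\le u\le1$, each of the maps
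$$z\mapsto(1-u)F(z-v,0)+uF(z-v',0),\qquad z\mapsto(1-u)F(v-z,0)+uF(v'-z,0)\tag{9}$$
has exactly one zero in $|z-v|\le3\delta$, by the contraction principle. The zero is interior, and the derivative there is nonsingular. The same is true after any sufficiently small $C^1$ perturbation.

Apply Lemma 1 with this $\delta$. Let $1_v$ be the indicator of $v$, and let $Z$ be the space of maps $V\to\mathbb R^k$ whose values sum to zero. By the separating hyperplane theorem, the nonnegative combinations of the vectors $(1_{v_j}-1_{v_j'})F(v_j'-v_j,\vartheta_j)$ fill $Z$. This property survives small perturbations of the vectors within $Z$.

*Step 2: a two-way table.* A *row* is a triple $(r,\vartheta,a)$, with $r\in[0,\infty)^V$, such that
$$\sum_vr_vF(a-v,\vartheta)=0\quad\text{and}\quad\sum_vr_vH(a-v,\vartheta)\text{ is nonsingular}.$$
Each vertex gives a row $(1_v,0,v)$. For small $s\ge0$, the implicit function theorem gives for each edge a row $(1_{v_j'}+s1_{v_j},\vartheta_j,a_j)$, with $a_j\to v_j'$ as $s\to0$. Index the vertex rows and edge rows together as $(r_i,\vartheta_i,a_i)$. For an edge row, put
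$$y_j=\big(r_{jv}F(a_j-v,\vartheta_j)\big)_{v\in V}=s(1_{v_j}-1_{v_j'})F(a_j-v_j,\vartheta_j).$$
Fix $s>0$ so small that $(a_j-v_j,\vartheta_j)\in U$ for all $j$ and the nonnegative combinations of the $y_j$ fill $Z$. Representing $-\sum_j y_j$ in this way gives weights $w_j>0$ with $\sum_jw_jy_j=0$. Give the vertex rows weight 1, and define
$$C_v(b)=\sum_iw_ir_{iv}F(a_i-b,\vartheta_i)=F(v-b,0)+\sum_jw_jr_{jv}F(a_j-b,\vartheta_j).$$
Then $C_v(v)=0$. A *column* is a pair $(\lambda,b)$, with $\lambda\in[0,\infty)^V$, such that $\sum_v\lambda_vC_v$ vanishes at $b$ and has a nonsingular derivative there.

Multiply all edge weights by a small common factor. By Step 1, each $(1_v,v)$ is then a column. Those at distance at most $\delta$ are joined by a path of columns with $\lambda=(1-u)1_v+u1_{v'}$. The vertex rows are joined in the same way. An edge row is joined to a vertex row by first decreasing $s$ to zero and then moving $\vartheta_j$ to zero.

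Concatenate these paths, using parametrizations that are constant near the junctions. We obtain a smooth path of rows $(r(x_1),\theta(x_1),a^0(x_1))$ that equals row $i$ on an interval $I_i$. We also obtain a smooth path of columns $(\lambda(x_2),b^0(x_2))$ that equals $(1_v,v)$ on an interval $J_v$.

*Step 3: a positive density.* Take smooth probability densities $\alpha_i$ and $\chi_v$ supported in $I_i$ and $J_v$. Set
$$W=\sum_vr_v(x_1)\lambda_v(x_2)+\epsilon,\qquad \mu_1=\sum_iw_i\alpha_i(x_1)+\epsilon,\qquad\mu_2=\sum_v\chi_v(x_2)+\epsilon .$$
With $F$ and $H$ evaluated at $\{a(x_1)-b(x_2),\theta(x_1)\}$, define
$$G_1=\int FW\mu_2\,dx_2,\qquad A_1=\int HW\mu_2\,dx_2,\qquad S_1u=A_1^{-1}\int Hu(x_2)W\mu_2\,dx_2,$$
and define $G_2,A_2,S_2$ symmetrically. Fubini's theorem gives
$$\int G_1\mu_1\,dx_1=\int G_2\mu_2\,dx_2.\tag{10}$$
At $\epsilon=0$ and $(a,b)=(a^0,b^0)$, the definitions of rows and columns say that $G_1=G_2=0$ and that $A_1,A_2$ are everywhere nonsingular.

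Let $\mathcal X=C([0,1];\mathbb R^k)$. Consider the map $(a,b,w,c)\mapsto(G_1,G_2-c)\in\mathcal X^2$, where $a,b\in\mathcal X$, $c\in\mathbb R^k$, and $w$ is the vector of edge weights. It is $C^1$ jointly with $\epsilon$. Its derivative at the point above is
$$\Big(A_1(\dot a-S_1\dot b),\ \ A_2(S_2\dot a-\dot b)+\sum_j\dot w_j\,\partial G_2/\partial w_j-\dot c\Big),\tag{11}$$
and $\partial G_2/\partial w_j=y_j(v)$ on $J_v$.

This derivative is onto. Given $(g_1,g_2)$, put $\dot a=A_1^{-1}g_1$. The $y_j$ span $Z$, so we can choose $\dot w$ and $\dot c$ such that
$$g=A_2S_2\dot a+\sum_j\dot w_j\,\partial G_2/\partial w_j-\dot c-g_2$$
satisfies $\int g\chi_v=0$ for all $v$. Put $\dot b=A_2^{-1}g$. Since $A_2$ is constant on each $J_v$, we have $\int\dot b\chi_v=0$ for all $v$, and hence $S_1\dot b=0$. Thus (11) equals $(g_1,g_2)$.

A $C^1$ map between Banach spaces is open at any point where its derivative is onto (Graves, 1950). Apply this after adjoining $\epsilon$ to both argument and value. For small $\epsilon>0$ we get solutions of $G_1=0$, $G_2=c$ that approach $(a^0,b^0,w,0)$ as $\epsilon\to0$. By (10), $c=0$.

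Take $f$ proportional to $W\mu_1\mu_2$. It is smooth and positive, and (2) holds. The functions $a$ and $b$ are continuous solutions of smooth equations with nonsingular Jacobians $A_1$ and $-A_2$, so they are smooth. Finally, $b$ is nonconstant because $b^0$ is. □

**Proof of Theorem 1(a).** Suppose that (2) has no nonzero smooth solution in any smooth bivariate model. We prove multi-stage monotonicity by induction on $k$.

Lemma 2, with $U$ the whole space, gives $M\ne0$ with $e^TMF\ge0$. Write $M=P^T\operatorname{diag}(I_r,0)Q$ with $P,Q$ nonsingular. After changing coordinates, $e^{(1)T}F^{(1)}\ge0$, where the first block has size $r$. If $r=k$ we are done.

Otherwise, letting $e^{(1)}$ tend to zero from opposite directions shows that $F^{(1)}=0$ when $e^{(1)}=0$. Hence $H(0,\theta)$ is block triangular, and the reduced function $F^{(2)}\{(0,e^{(2)}),\theta\}$ satisfies (A). Any solution $e^{(2)}$ of (2) for the reduced function gives a solution $(0,e^{(2)})$ for $F$. The induction hypothesis therefore supplies the remaining stages. □

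**Remark 1.** Adding $\epsilon Q^{-1}Pe$ to a multi-stage monotone $F$ makes it strictly so, for any $\epsilon>0$. Thus only boundary cases separate (a) from (b). Part (c) does not extend to every $\kappa$, however. Identify $\mathbb R^4$ with the quaternions and let $F=(\mathbf i\cos\theta^{(1)}+\mathbf j\sin\theta^{(1)})e$. Then (A) and (I) hold and $e^TF=0$. With $f=1$ and $\theta^{(1)}=2\pi(x_1+x_2)$, every constant $e$ solves (2).

**Remark 2.** Expansions about the true curves require the linearized equations to have no nonzero solution. Apply (c) to $H(0,\theta)e$. For $\kappa=2$, this requirement holds in every additive model if and only if one of the following is true:

1. A single nonsingular $M$ gives every $MH(0,\theta)$ a positive semidefinite symmetric part.
2. A single nonsingular pair $P,Q$ makes every $QH(0,\theta)P^{-1}$ triangular.

Likelihood equations are of the first kind and two-stage equations of the second. The closest result we know is Theorem 1.4 of Helton, Klep, McCullough and Volčič (2021), which certifies nonsingularity of a linear pencil by a similar recursion. Their pencils are evaluated at matrices of arbitrary size. Theorem 1 treats nonlinear functions, and its counterexamples must be bivariate designs.

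**Corollary 1** *In Example 1, assume (A). No additive model has a false root if and only if $E\varrho'(r\varepsilon)=0$ for all $r>0$.*

**Proof.** Put $s=\exp(t^{(2)})$, $u=e^{(1)}/s$, $l=e^{(2)}$ and $\xi=u+\exp(l)\varepsilon$. Then $F=(g_1/s,g_2)$, where
$$g_1(u,l)=E\varrho'(\xi),\qquad g_2(u,l)=E\{\xi\varrho'(\xi)\}-1 .$$
The function $g_1$ is strictly increasing in $u$. Also, $g_2(0,l)$ has the sign of $l$, because $E\{\varepsilon\varrho'(r\varepsilon)\}$ increases with $r$ and equals 1 at $r=1$. If $g_1(0,l)\equiv0$, Theorem 1(b) applies.

Conversely, if there are no false roots, Theorem 1(a) gives $M\neq0$ such that for all $s,u,l$,
$$M_{11}ug_1+M_{12}sug_2+M_{21}lg_1/s+M_{22}lg_2\ge0 .$$
Letting $s\to\infty$ gives $M_{12}ug_2\ge0$. Hence $M_{12}g_2(0,l)=0$, so $M_{12}=0$. Letting $s\to0$ gives $M_{21}=0$ in the same way.

As $l\to-\infty$, dominated convergence gives $g_1\to\varrho'(u)$ and $g_2\to u\varrho'(u)-1$, since $\varrho'(\xi)$ lies between $\varrho'(u)$ and $\varrho'(u+\varepsilon)$. The second limit takes both signs, so $M_{22}=0$. Thus $M_{11}\neq0$ and $M_{11}ug_1\geq0$, which forces $g_1(0,l)\equiv0$. □

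Symmetric errors satisfy the condition. Symmetry plays a related role for quasi-likelihood in Newey and Steigerwald (1997).

## 4 Multiparameter likelihood models

Now let $\psi$ be the gradient of a log density $\ell(y;t)$, with differentiation under the expectation permitted. Then $H$ is symmetric and $H(0,\theta)$ is the Fisher information, which is positive definite. We show that false roots can be stable under backfitting.

### 4.1 False maxima

For a root in a bivariate model, evaluate $H$ at $\{e(X),\theta(X)\}$ and define
$$A_d=E[H\mid X_d],\qquad S_1u=A_1^{-1}E[Hu(X_2)\mid X_1],\qquad S_2u=A_2^{-1}E[Hu(X_1)\mid X_2].$$
These agree with the objects in Lemma 2, up to positive scalar factors in $A_d$. The operator $T=S_2S_1$ is the derivative of one backfitting cycle, and it fixes constants. Call the root *attracting* if $A_1,A_2$ are everywhere positive definite and $T$ has spectral radius less than 1 on $\mathcal X$ modulo constants.

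**Theorem 2** *Assume (A), and assume (N) on the set $U_+$ where $H$ is positive definite. For every $L\geq1$ there is a smooth bivariate model, with $\theta$ depending only on $x_1$, that has at least $2^L-1$ attracting false roots. Each is a strict local maximum of $E\ell\{Y;t(X)\}$ among continuous additive functions, in the supremum norm.*

**Proof.** *Step 1: many states for one design.* Use the construction of Lemma 2 with $U=U_+$. Since $U_+$ contains $\{e=0\}$, we can choose $s$ so that $H(a_i-v,\vartheta_i)$ is positive definite whenever $r_{iv}>0$.

Take $L$ copies of the network and identify their vertices $0$. Let the paths $(r,\theta)$ and $\lambda$ traverse the copies in turn, passing through the common vertex. A *state* is obtained by selecting some copies and replacing all their positions $v$ and $a_i$ by zero. There are $2^L$ states, and they share $r,\theta,\lambda$ and $w$.

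In every state, each $C_v$ vanishes at the position of $v$. Along a selected copy, $a^0=0$ gives a path of rows. For small edge weights, (9) gives a path of columns in every state. We therefore have $2^L$ solutions at $\epsilon=0$, with distinct functions $a^0-b^0$.

*Step 2: attraction at $\epsilon=0$.* Fix a state. The matrices $A_d$ are symmetric, continuous and nonsingular. They are positive definite on the intervals $I_i$ and $J_v$, and hence everywhere.

The operator $T$ has finite rank. Suppose $Tu-\nu u$ is constant, with $|\nu|\ge1$. Then $u$, like $Tu$, is constant on each $J_v$. Consider arrays indexed by the pairs $(i,v)$ with $r_{iv}>0$. Give them the inner product with positive definite blocks $w_ir_{iv}H_{iv}$, where $H_{iv}$ is the value of $H$ on $I_i\times J_v$. On the values of $u$, the operator $T$ acts as the orthogonal projection onto arrays depending only on $i$, followed by the one onto arrays depending only on $v$.

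The edges in Lemma 1 connect $V$, since otherwise a nonconstant $g$ would satisfy its inequalities. The two subspaces therefore meet only in the constants, and the product of the projections is a strict contraction modulo constants. So $u$ has the same value on every $J_v$. Then $Tu$ is constant, and so is $u$. The spectral radius is thus less than 1.

*Step 3: continuation.* We show that (11) is onto even with $\dot w=0$. After eliminating $\dot a$, it suffices that $(\dot b,\dot c)\mapsto A_2(I-T)\dot b+\dot c$ is onto. The operator $A_2(I-T)$ is Fredholm of index zero, and its kernel is the $\kappa$-dimensional space of constants. Differentiating (10) shows that its range lies in $\{g:\int g\mu_2=0\}$. By codimension the range equals this space, which the constants complement.

As in Lemma 2, all states continue to small $\epsilon>0$, now with a common density $f$. The roots remain distinct, so at most one is the true function. They are attracting because $A_d$ and $T$ vary continuously in norm and the spectral radius is upper semicontinuous.

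*Step 4: local maximality.* Put $\|u_d\|_d^2=E[u_d^TA_du_d]$. For these inner products $S_2$ is the adjoint of $S_1$, so $T$ is compact, self-adjoint and nonnegative. Its eigenfunctions with nonzero eigenvalues are continuous. Hence its norm on the orthogonal complement of the constants is some $\gamma<1$.

Write an additive perturbation as $u=u_1+u_2$, with $u_2$ in that complement. For some $c>0$,
$$E[u^THu]=\|u_1+S_1u_2\|_1^2+\|u_2\|_2^2-\|S_1u_2\|_1^2\ge\|u_1+S_1u_2\|_1^2+(1-\gamma)\|u_2\|_2^2\ge cE|u|^2 .$$
By Taylor's theorem and (3), the expected log likelihood changes by $-\frac12E[u^THu]+o(E|u|^2)$ as $\|u\|_\infty\to0$. □

**Corollary 2** *The conclusion of Theorem 2 holds for the beta-binomial likelihood with logit links, for every cluster size $m\ge2$.*

**Proof.** Put $\phi=\exp(-t^{(2)})$ and $c=\sum_{j=1}^{m-1}1/j$. Then
$$\ell(0;t)=\log(1-\pi)+\sum_{j=1}^{m-1}\log\frac{j+(1-\pi)\phi}{j+\phi}=\log(1-\pi)-c\pi\phi+O(\phi^2),$$
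and $\ell(m;t)$ follows by exchanging $\pi$ and $1-\pi$. These expressions are analytic at $\phi=0$, so we may differentiate:
$$\psi(0;t)=\begin{pmatrix}-\pi-c\pi(1-\pi)\phi\\ c\pi\phi\end{pmatrix}+O(\phi^2),\qquad \psi(m;t)=\begin{pmatrix}1-\pi+c\pi(1-\pi)\phi\\ c(1-\pi)\phi\end{pmatrix}+O(\phi^2).$$
Fix $\pi$ and take $\phi$ small. These two vectors are then linearly independent. The negative Hessian of $\ell(0;t)$ has diagonal entries $\pi(1-\pi)+O(\phi)$ and $c\pi\phi+O(\phi^2)$, and off-diagonal entries $O(\phi)$. It is therefore positive definite, as is that of $\ell(m;t)$.

Suppose $e^TMF\ge0$ on $U_+$. Keep $t$ fixed and let $\theta=(-n,\pm n^2)$. The mean of $Y$ tends to zero, so its law tends to the point mass at 0. Thus $(\theta-t,\theta)\in U_+$ for large $n$. Dividing the inequality by $n^2$ and using both signs shows that the second row of $M$ annihilates $\psi(0;t)$. Taking $\theta=(n,\pm n^2)$ does the same for $\psi(m;t)$. So the second row is zero.

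Now $e^{(1)}(MF)^{(1)}\ge0$ on the open set $U_+$, so $(MF)^{(1)}=0$ at its points with $e^{(1)}=0$. Take $\theta^{(1)}=t^{(1)}$ and $\theta^{(2)}\to\infty$. The law of $Y$ tends to masses $1-\pi$ at 0 and $\pi$ at $m$, so again $(\theta-t,\theta)$ eventually lies in $U_+$. The first row of $M$ therefore annihilates
$$(1-\pi)\psi(0;t)+\pi\psi(m;t)=c\pi(1-\pi)\phi\,(2\pi-1,\,2)^T+O(\phi^2).$$
Letting $\phi\to0$ for two different values of $\pi$ gives $M=0$. This is (N). □

### 4.2 Local polynomial estimators

Let $(X_{1i},X_{2i},Y_i)$, $i=1,\dots,n$, be an independent sample. Given a second component $u$, an *update* of the first component at $x$ is the intercept $\beta_0$ of a solution of
$$\frac1{nh}\sum_{i=1}^nK(Z_i)Z_i^l\,\psi\Big\{Y_i;\sum_{j=0}^p\beta_jZ_i^j+u(X_{2i})\Big\}=0,\qquad l=0,\dots,p,\tag{12}$$
where $Z_i=(X_{1i}-x)/h$. Updates of the second component are defined symmetrically. A *backfitting solution* is a pair $(\hat t_1,\hat t_2)$ in which each component is an update from the other, the second being centred to integrate to zero. Here all parameters are expanded together, as in equations (5) of Claeskens and Aerts (2000), with one bandwidth.

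**Theorem 3** *Assume (A). Let $Y$ take finitely many values, with positive probabilities that are smooth in $\theta$, and let $t$ be an attracting root in a smooth bivariate model. Fix $p\ge0$ and a symmetric Lipschitz density $K$ supported in $[-1,1]$. Let $h\to0$ and $nh^2/\log n\to\infty$. For every $\eta>0$, with probability tending to one there is a backfitting solution with $\|\hat t_1+\hat t_2-t\|_\infty<\eta$.*

**Proof.** Write $t=t_1+t_2$ with $\int t_2=0$, and put
$$\Gamma(x,s;u)=\int F\{\theta(x,x_2)-s-u(x_2),\theta(x,x_2)\}f(x,x_2)\,dx_2 .$$
By the implicit function theorem, $\Gamma=0$ defines a $C^1$ population update $s=\Phi_1u(x)$ for $u$ near $t_2$, with derivative $-S_1$ at $t_2$. Define $\Phi_2$ similarly.

Fix $B$. Uniformly over $x$, bounded $\beta$, and bounded $u$ with Lipschitz constant at most $B/h$, the left side of (12) equals
$$\int_{\{z:\,x+hz\in[0,1]\}}K(z)z^l\,\Gamma\Big(x,\sum_j\beta_jz^j;u\Big)dz+o_P(1),\tag{13}$$
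and likewise for its derivative in $\beta$. To see this, divide the square into cells of side $\Delta=o(h)$, with $n\Delta^2/\log n\to\infty$. By Chernoff's bound, the counts for all cells and response values are uniformly $1+o_P(1)$ times their expectations. Each summand, including the factor $1/h$, is $O(1/h)$, is supported in a strip of width $O(h)$, and varies by $O(\Delta/h^2)$ on a cell. So the average differs from its expectation by $O_P(\Delta/h)+o_P(1)$. Uniform continuity then gives (13).

The integral in (13) vanishes at $\beta=(\Phi_1u(x),0,\dots,0)$. At $u=t_2$ its Jacobian is $-N_x\otimes f_1(x)A_1(x)$, where $f_1$ is the marginal density and $N_x$ is the matrix of truncated kernel moments. The inverse is uniformly bounded, since for $h\le1/2$ the range of integration contains $[0,1]$ or $[-1,0]$.

The contraction principle now applies for all such $u$ in a fixed neighbourhood of $t_2$. With probability tending to one it gives a locally unique update $\hat\Phi_1u$, continuous in $u$, and $\sup_u\|\hat\Phi_1u-\Phi_1u\|_\infty=o_P(1)$. On the same event, (12) is Lipschitz in $x$ with a constant $O(1/h)$ that does not depend on $B$. So $\hat\Phi_1u$ has Lipschitz constant at most $B_0/h$, with $B_0$ independent of $B$. The same holds for $\hat\Phi_2$, and we take $B=B_0$.

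Since $t$ is attracting, the centred map $\Phi_2\Phi_1$ is a contraction near $t_2$ in some equivalent norm $\|\cdot\|_*$ on the centred functions. For small fixed $\eta'>0$ and large $n$, the set
$$\Big\{u:\ \int u=0,\ \ \|u-t_2\|_*\le\eta',\ \ \operatorname{Lip}(u)\le B/h\Big\}$$
is nonempty, compact and convex. With probability tending to one, the centred map $\hat\Phi_2\hat\Phi_1$ sends it continuously into itself. Schauder's theorem gives a fixed point $\hat t_2$. Put $\hat t_1=\hat\Phi_1\hat t_2$ and take $\eta'$ small enough. □

The proof also shows that these local updates, once started in the displayed set, never leave it.

## 5 Discussion

Additivity and multiple parameters are each harmless for uniqueness, but together they impose a monotonicity condition on the estimating function. For two parameters, Theorem 1(c) is a complete answer under (A). For more parameters, the non-strict boundary cases remain open.

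For clustered binary data the choice of equations matters. The moment equations of Example 2 have no false root in any additive model. The correctly specified beta-binomial likelihood can have any number of false local maxima, even for clusters of size two, where the equation without covariates has a single root. The true curves remain the global maximum, so this gives a reason to start likelihood backfitting from the moment fit.

Our designs are constructed for the purpose. Their covariates are dependent, and their densities, although positive, may be very small in places. We make no claim about how often false roots occur in practice, and the corresponding characterization for independent covariates remains open.
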